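# Independent Maximal Sets of Desirable Gambles and the Strong Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Every coherent set of desirable gambles is an intersection of maximal ones. We ask whether this decomposition can be made to respect epistemic independence, for finitely many variables with finitely many values. For marginals that give every outcome a positive lower probability, we prove that the strong product is an intersection of independent maximal sets exactly when all but at most two marginals are sets of strictly desirable gambles. Under the same assumption, two bracketings of the strong product give the same set exactly when they agree after the strictly desirable marginals are deleted. This refutes the conjecture that the strong product is associative. We also construct independent sets with no independent maximal superset. Finally, for arbitrary coherent marginals, we give an associative product that is an intersection of independent maximal sets and induces the same lower prevision as the strong product.

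## 1. Introduction

An imprecise probability model can often be read as partial information about a precise one. On that reading, a judgement of independence says that the unknown precise model is independent. This is what motivates the strong product of coherent lower previsions, which is the lower envelope of a set of product probabilities (Walley, 1991; De Cooman, Miranda, & Zaffalon, 2011).

Sets of desirable gambles are more expressive than lower previsions, because they also say which gambles with lower prevision zero are desirable. Here the precise models are the maximal coherent sets (Couso & Moral, 2011). Building on Moral (2005), De Cooman and Miranda (2012), whom we cite as DM, developed epistemic independence in this setting and defined a strong product. That product intersects independent natural extensions of maximal marginals, and these extensions need not be maximal. So the definition leaves a question unasked: *is the strong product an intersection of models that are both maximal and independent?*

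For two variables, DM's Proposition 24 implies that it is. We shall see that a third variable brings in a new constraint. If an independent maximal set contains gambles $f_1,f_2,f_3$ on three different variables, then it contains
$$f_1f_2f_3+\epsilon(f_1+f_2+f_3)\quad\text{for every }\epsilon>0.$$
Independent sets that are not maximal can violate this constraint, and can even contain the opposite gamble.

Our main result, Theorem 11, concerns marginals that give every outcome a positive lower probability. Let $B$ index those marginals that contain a gamble with lower prevision zero. Then the strong product is an intersection of independent maximal sets if and only if $|B|\le2$. Moreover, two bracketings give the same strong product if and only if they agree on $B$. This disproves the associativity conjectured by DM (Section 8.2). We also settle the problem left open in their Section 8.1.

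Independence for maximal sets is closely related to independence for lexicographic probabilities. Blume, Brandenburger, and Dekel (1991) showed that the preference-based notion is weaker than factorisation of a nonstandard probability, and Cozman (2013, 2015) discusses such notions for sets of desirable gambles. We take one idea from elsewhere: the algebra in Theorems 5 and 6 is that of Keeney's (1974) theorem that mutual utility independence forces an additive or multiplicative utility. We apply it to the functional with which a maximal set breaks ties.

Section 2 gathers the preliminaries. Section 3 studies independent maximal sets, and Section 4 constructs independent sets that lie in none of them. The main theorem is proved in Section 5, and the associative product is introduced in Section 6. The Appendix contains a numerical counterexample.

## 2. Sets of Desirable Gambles and Their Products

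### 2.1 Basic Notions

We consider variables $X_n$, $n\in N$, where $N$ is finite and each $X_n$ takes values in a finite set $\mathcal X_n$ with at least two elements. For $O\subseteq N$, $\mathcal G(\mathcal X_O)$ is the space of real functions, or *gambles*, on $\mathcal X_O:=\times_{n\in O}\mathcal X_n$. We regard it as a subspace of $\mathcal G(\mathcal X_N)$. The indicator of $X_O=x_O$ is $\mathbb I_{x_O}$, and $\operatorname{posi}$ denotes the set of positive linear combinations.

A set $\mathcal D$ of gambles is *coherent* if it is a convex cone that excludes $0$ and contains all other non-negative gambles. The smallest such set is called *vacuous*. The only coherent set on $\mathcal X_\emptyset$ is $\mathbb R_{>0}$. We write
$$\operatorname{marg}_O(\mathcal D):=\mathcal D\cap\mathcal G(\mathcal X_O),\qquad \mathcal D\rfloor x_I:=\{f\in\mathcal G(\mathcal X_{N\setminus I}):\mathbb I_{x_I}f\in\mathcal D\}.$$

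A coherent set is *maximal* if and only if it contains $f$ or $-f$ for every $f\ne0$. Marginalisation and conditioning preserve maximality, and every coherent set is the intersection of its maximal supersets (DM, Propositions 4 and 22, Theorem 5). For every maximal set there is a basis $\ell_1,\dots,\ell_m$ of the dual space such that the set consists of the gambles $f$ whose first non-zero value $\ell_k(f)$ is positive (Benavoli et al., 2017, Section 4.1).

A *linear prevision* is an expectation operator. We call it *regular* if it gives every outcome positive mass. For a set $\mathcal A$ of gambles, $K(\mathcal A)$ is the set of linear previsions that are non-negative on $\mathcal A$. A coherent $\mathcal D$ induces the lower prevision $f\mapsto\min_{P\in K(\mathcal D)}P(f)$, and contains every gamble whose lower prevision is positive. If $\mathcal D$ is maximal, $K(\mathcal D)$ is a singleton.

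**Definition 1.** A coherent set $\mathcal D$ is *regular* if all elements of $K(\mathcal D)$ are regular. A gamble in $\mathcal D$ is *borderline* if its lower prevision is zero.

A regular set has no borderline gambles exactly when it is a set of strictly desirable gambles.

Given linear functionals $\Lambda_1,\dots,\Lambda_k$, we denote by $(\Lambda_1,\dots,\Lambda_k;\mathcal D)$ the set of gambles $f$ such that either the first non-zero $\Lambda_i(f)$ is positive, or all $\Lambda_i(f)$ vanish and $f\in\mathcal D$. If $\Lambda_1$ is a regular linear prevision and $\mathcal D$ is coherent, this set is coherent, and it is maximal when $\mathcal D$ is.

### 2.2 Independent Products

A coherent set $\mathcal D$ on $\mathcal X_N$ is *independent* if
$$f\in\mathcal D\Leftrightarrow\mathbb I_{x_I}f\in\mathcal D$$
for all disjoint $I,O\subseteq N$, all $x_I\in\mathcal X_I$ and all $f\in\mathcal G(\mathcal X_O)$. It is then an *independent product* of its marginals. The *independent natural extension* and the *strong product* of coherent sets $\mathcal D_n$ are
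$$\otimes_n\mathcal D_n:=\operatorname{posi}\{\mathbb I_yg: n\in N,\ y\in\mathcal X_{N\setminus\{n\}},\ g\in\mathcal D_n\},$$
$$\boxtimes_n\mathcal D_n:=\bigcap\{\otimes_n\mathcal M_n:\mathcal M_n\supseteq\mathcal D_n\text{ maximal}\}.$$
We call the gambles $\mathbb I_yg$ *generators*. We need the following results of DM.

- **F1.** The set $\otimes_n\mathcal D_n$ is the smallest independent product of the $\mathcal D_n$. Its marginal on $O$ is $\otimes_{n\in O}\mathcal D_n$, and $\otimes$ is associative (Proposition 17, Theorems 19 and 20).
- **F2.** If $\mathcal M_1,\mathcal M_2$ are maximal, every coherent superset of $\mathcal M_1\otimes\mathcal M_2$ is an independent product of them (Proposition 24).
- **F3.** The strong product is an independent product, and it induces the lower prevision $\underline S(h):=\min\{(\times_nP_n)(h):P_n\in K(\mathcal D_n)\}$ (Proposition 27, Theorem 28).

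### 2.3 Two Auxiliary Lemmas

Let $C$ be a convex cone in a linear space $L$ of gambles. A *unit* of $C$ is an interior point $e$ of $C$ relative to $L$. Equivalently, for every $h\in L$ there is some $\lambda>0$ with $\lambda e+h\in C$. Given a unit, a *state* of $C$ is a linear functional $W$ on $L$ with $W\ge0$ on $C$ and $W(e)=1$. Every functional that is non-negative on $C$ is zero or a positive multiple of a state.

**Lemma 1.** *Suppose $C$ has a unit and $0\notin C$. Its states form a non-empty compact convex set, and any $h\in L$ on which all states are positive belongs to $C$. If $C=\mathcal M\cap L$ with $\mathcal M$ maximal, there is exactly one state.*

*Proof.* If $h\notin C$, the separating hyperplane theorem gives a state with $W(h)\le0$. Taking $h=0$ shows that states exist. Compactness follows because $\lambda e\pm h\in C$ implies $|W(h)|\le\lambda$. If two states satisfy $W(h)<t<W'(h)$, then $h-te$ is non-zero and neither it nor its opposite lies in $C$. This is impossible when $C=\mathcal M\cap L$. □

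We shall repeatedly use the following construction. For each $n$, let $C_n$ be a convex cone with unit $f_n$ in a subspace $S_n$ of $\mathcal G(\mathcal X_n)$. Put
$$\Gamma:=\operatorname{posi}\{\mathbb I_yc:n\in N,\ y\in\mathcal X_{N\setminus\{n\}},\ c\in C_n\},\qquad L:=\operatorname{span}\Gamma,\qquad e:=\sum_nf_n.\tag{1}$$

**Lemma 2.** *The gamble $e$ is a unit of $\Gamma$. Let $\mathcal M\supseteq\Gamma$ be maximal, and let $W$ be the state of $\mathcal M\cap L$. Fix $n$, and suppose that $\mathbb I_{x_n}k\in\mathcal M$ for all $x_n$ and all $k\in\operatorname{marg}_{N\setminus\{n\}}(\mathcal M)$. Then there is a real $b_n$ such that*
$$W(f_nk)=b_nW(k)\quad\text{for all }k\in L\cap\mathcal G(\mathcal X_{N\setminus\{n\}}).$$

*Proof.* For $c\in S_n$ and large $\lambda$,
$$\lambda e+\mathbb I_yc=\mathbb I_y(\lambda f_n+c)+\lambda(1-\mathbb I_y)f_n+\lambda\sum_{m\neq n}f_m\in\Gamma.$$
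Every element of $L$ is a sum of such gambles $\mathbb I_yc$, so $e$ is a unit.

For the second claim, it suffices to show that $W(k)=0$ implies $W(f_nk)=0$. We may assume $k\ne0$ and, after a change of sign, $k\in\mathcal M$. For $\lambda>\max|f_n|$, both gambles $(\lambda\pm f_n)k$ then lie in $\mathcal M\cap L$. Hence $\pm W(f_nk)\ge0$. □

## 3. Independent Maximal Sets

### 3.1 Constructions

Let $\mathcal D$ be coherent on $\mathcal X_A$, let $r\notin A$, and let $\mathcal M_r$ be maximal on $\mathcal X_r$, represented by $\ell_1,\dots,\ell_m$. Applying $\ell_k$ to the $r$th argument of a gamble $h$ on $\mathcal X_{A\cup\{r\}}$ gives a gamble $\ell_kh$ on $\mathcal X_A$. Define
$$\mathcal D\ltimes\mathcal M_r:=\{h\neq0:\text{the first non-zero }\ell_kh\text{ belongs to }\mathcal D\}.$$

**Lemma 3.** *Let $\mathcal D$ be independent.*

(i) *If $P$ and $Q$ are products of regular linear previsions, then $(P;\mathcal D)$ and $(P,\pm Q;\mathcal D)$ are independent.*

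(ii) *The set $\mathcal D\ltimes\mathcal M_r$ is coherent and independent, with marginals $\mathcal D$ and $\mathcal M_r$. It is maximal when $\mathcal D$ is.*

*Proof.* Let $I,O$ be disjoint and $f\in\mathcal G(\mathcal X_O)$.

(i). The numbers $P(\mathbb I_{x_I}f)$ and $P(f)$ have the same sign, and likewise for $Q$.

(ii). The set is a convex cone without $0$ whose marginal on $r$ is $\mathcal M_r$. For $k\in\mathcal G(\mathcal X_A)$ and $g\in\mathcal M_r$,
$$kg\in\mathcal D\ltimes\mathcal M_r\Leftrightarrow k\in\mathcal D.$$
Taking indicators for $k$ and $g$ gives coherence, and taking $g=1$ gives the marginal $\mathcal D$. If $r\in I$, the independence condition follows from that for $\mathcal D$ by taking $g=\mathbb I_{x_r}$. If $r\notin I$, it follows from $\ell_k(\mathbb I_{x_I}f)=\mathbb I_{x_I}\ell_kf$. The claim about maximality is immediate. □

By iteration, any maximal marginals have a maximal independent product. The construction also yields the next result, which DM (Proposition 23) proved for two binary variables and left open in general.

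**Proposition 4.** *If $|N|\ge2$, the independent natural extension of maximal marginals is never maximal.*

*Proof.* By F1, it suffices to treat two variables. Let $(e_i)$ and $(e'_j)$ be dual to bases representing $\mathcal M_1$ and $\mathcal M_2$, and let $h:=e_1e'_2-e_2e'_1$. Then $h\notin\mathcal M_1\ltimes\mathcal M_2$ because $-e_2\notin\mathcal M_1$, and $-h\notin\mathcal M_2\ltimes\mathcal M_1$ because $-e_2'\notin\mathcal M_2$. Both sets include $\mathcal M_1\otimes\mathcal M_2$, which therefore contains neither $h$ nor $-h$. □

### 3.2 A Constraint on Three Variables

**Theorem 5 (Triple products).** *Let $\mathcal M$ be independent and maximal, and let $f_n\in\operatorname{marg}_n(\mathcal M)$ for three distinct indices $n=1,2,3$. Then $f_1f_2f_3+\epsilon(f_1+f_2+f_3)\in\mathcal M$ for all $\epsilon>0$.*

*Proof.* After marginalising, we may assume $N=\{1,2,3\}$. Use (1) with $C_n=\operatorname{posi}\{f_n\}$. By independence, Lemma 2 applies for every $n$. The numbers $a_n:=W(f_n)$ are non-negative and sum to one, so we may assume $a_1>0$. For $n=2,3$ we have $b_na_1=W(f_1f_n)=b_1a_n$. Hence
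$$W(f_1f_2f_3)=b_2b_3a_1=\frac{b_1^2a_2a_3}{a_1}\ge0.$$
So $W(f_1f_2f_3+\epsilon e)>0$, and Lemma 1 completes the proof. □

### 3.3 Regular Maximal Marginals

In this subsection and in Section 4, the marginals $\mathcal M_n$ are regular and maximal, with linear previsions $P_n$. Let $P:=\times_nP_n$, $S_n:=\ker P_n$ and $C_n:=\mathcal M_n\cap S_n$. The cone $C_n$ spans $S_n$, so it has a unit. By Lemma 1 there is a non-constant gamble $u_n$ such that
$$P_n(u_nc)>0\ \Rightarrow\ c\in\mathcal M_n\ \Rightarrow\ P_n(u_nc)\ge0\qquad\text{for all }c\in S_n.\tag{2}$$
We shift and scale $u_n$ to have minimum $0$ and maximum $1$, and put
$$s_n:=u_n-P_n(u_n),\qquad f_n:=s_n/P_n(s_n^2).$$
Then $|s_n|\le1$, and $f_n$ is a unit of $C_n$. In (1) we get $L=\ker P$. We also get $\Gamma=L\cap\otimes_n\mathcal M_n$, because $P$ is positive on every generator outside $\Gamma$.

An *up-set* is a non-empty proper subset $U$ of $\{0,1\}^N$ that is closed under increasing coordinates. Examples are the *conjunctions* $\{z:\min_{n\in A}z_n=1\}$ and the *disjunctions* $\{z:\max_{n\in A}z_n=1\}$, for non-empty $A\subseteq N$. Put
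$$\varphi_U:=\sum_{z\in U}\prod_nu_n^{z_n}(1-u_n)^{1-z_n}.$$

**Theorem 6 (Borderline gambles).** *Let the $\mathcal M_n$ be regular and maximal, and let $P(h)=0$.*

(i) *The gamble $h$ belongs to $\boxtimes_n\mathcal M_n=\otimes_n\mathcal M_n$ if $P(\varphi_Uh)>0$ for all up-sets $U$, and only if $P(\varphi_Uh)\ge0$ for all of them.*

(ii) *It belongs to every maximal independent product of the $\mathcal M_n$ if $P(\varphi_Uh)>0$ for all conjunctions and disjunctions $U$, and only if $P(\varphi_Uh)\ge0$ for all of them.*

The gap between the two is that between multivariate stochastic dominance and the upper and lower orthant orders (Müller & Stoyan, 2002).

*Proof.* (i). Every linear functional on $L$ has the form $k\mapsto P(\varphi k)$, with $\varphi$ unique up to a constant. By (2), it is non-negative on $\Gamma$ exactly when, for each $n$, fixing all other variables turns $\varphi$ into $\alpha+\beta u_n$ with $\beta\ge0$. This means that $\varphi$ is a multi-affine polynomial in the $u_n$ that is non-decreasing on $\{0,1\}^N$. Decomposing it into level sets, we see that these $\varphi$ are, up to constants, the non-negative combinations of the $\varphi_U$. Now apply Lemma 1.

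(ii). Let $\mathcal M$ be a maximal independent product, and let $W=P(\varphi\,\cdot)$ be the state of $\mathcal M\cap L$. By the proof of (i) we may write
$$\varphi=\sum_{A\neq\emptyset}a_A\prod_{n\in A}s_n,\qquad\text{where }a_A=W\Big(\prod_{n\in A}f_n\Big).$$
The $a_n$ are non-negative and sum to one. Lemma 2 gives $a_{A\cup\{n\}}=b_na_A$ for $n\notin A\ne\emptyset$. Choose $m$ with $a_m>0$ and let $\kappa:=b_m/a_m$. From $b_na_m=b_ma_n$ we get $b_n=\kappa a_n$, so $a_A=\kappa^{|A|-1}\prod_{n\in A}a_n$.

If $\kappa=0$ or only one $a_n$ is non-zero, then $\varphi=\sum_na_ns_n$. Otherwise
$$1+\kappa\varphi=\prod_n(1+\kappa a_ns_n).$$
Each factor is non-negative: choosing $j\ne n$ with $a_j>0$, we have
$$0\le W(f_j\mathbb I_{x_n})=a_j\big(1+\kappa a_ns_n(x_n)\big)P_n(\mathbb I_{x_n}).$$
So each factor is $\alpha+\beta u_n$ if $\kappa>0$, and $\alpha+\beta(1-u_n)$ if $\kappa<0$, with $\alpha,\beta\ge0$. In all cases, $\varphi$ is a constant plus a non-negative combination of gambles $\prod_{A}u_n$ and $1-\prod_A(1-u_n)$. These are the $\varphi_U$ of conjunctions and disjunctions. Since $W\neq0$, the strict inequalities imply $W(h)>0$, and hence $h\in\mathcal M$.

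Conversely, suppose $P(h\prod_Au_n)<0$. Let $Q_n$ have a density with respect to $P_n$ proportional to $u_n+\delta$ for $n\in A$, and to $1+\delta u_n$ otherwise. For small $\delta>0$, the product $Q$ satisfies $Q(h)<0$. Let $\mathcal M'$ be any maximal independent product. Then $(P,Q;\mathcal M')$ is maximal and independent by Lemma 3, has marginals $\mathcal M_n$ by (2), and excludes $h$. For a disjunction, replace $u_n$ by $1-u_n$ in the densities and use $(P,-Q;\mathcal M')$. □

## 4. Independent Sets Without Independent Maximal Supersets

An independent product can be incompatible with every independent maximal set.

**Theorem 7 (Completion).** *Let $\mathcal M_n$, $n\in N$, be regular and maximal. Each of their independent products has an independent maximal superset if and only if $|N|\le2$.*

*Proof.* Sufficiency follows from F1 and F2. For necessity, first let $N=\{1,2,3\}$. For $i\ne j$, consider the cone
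$$\Psi_{ij}:=\{as_i+bs_j+cs_is_j: a\le3b,\ b\le3a,\ 40|c|\le a+b\}.$$
It is generated by the four gambles $s_i+3s_j\pm s_is_j/10$ and $3s_i+s_j\pm s_is_j/10$. Let $\Phi$ consist of the twelve gambles
$$\varphi=2s_k+\Big(1-\frac{\sigma s_k}{100}\Big)\Big(s_i+3s_j+\frac{\sigma s_is_j}{10}\Big),\qquad\{i,j,k\}=N,\quad\sigma=\pm1.$$

Substitute a number $t\in[-1,1]$ for one of the $s_n$ in $\varphi$, and discard the constant term.

- For $s_k=t$, we obtain a positive multiple of a generating gamble of $\Psi_{ij}$. All four arise in this way.
- For $s_j=t$, we obtain $as_i+(2-3\sigma t/100)s_k-(\sigma a/100)s_is_k$, with $a=1+\sigma t/10$. This is a non-zero element of $\Psi_{ik}$.
- For $s_i=t$, we obtain $as_j+(2-\sigma t/100)s_k-(\sigma a/100)s_js_k$, with $a=3+\sigma t/10$. This is a non-zero element of $\Psi_{jk}$.

Non-zero elements of these cones satisfy $|c|<\min\{a,b\}$. A second substitution therefore leaves a constant plus a positive multiple of the remaining $s_n$.

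Fix a maximal independent product $\mathcal M'$, and let $v(h):=(P(\varphi h))_{\varphi\in\Phi}$. Define the coherent set
$$\mathcal D:=\{h:P(h)>0\}\cup\{h:P(h)=0,\ v(h)\ge0,\ \text{and }(v(h)\ne0\text{ or }h\in\mathcal M')\}.$$

To prove independence, take disjoint $I,O$ with $|O|\in\{1,2\}$, allowing $I=\emptyset$, and take $f\in\mathcal G(\mathcal X_O)$. We show that the truth of $\mathbb I_{x_I}f\in\mathcal D$ depends on neither $I$ nor $x_I$. This is clear if $P(f)\neq0$, so let $P(f)=0$. We have $P(\varphi\mathbb I_{x_I}f)=P(\mathbb I_{x_I})P(\varphi'f)$, where $\varphi'$ results from substituting $s_n(x_n)$ for $s_n$ when $n\in I$, and $0$ when $n\notin I\cup O$.

If $O=\{i,j\}$, the list above shows that $v(\mathbb I_{x_I}f)\ge0$ exactly when $P(\psi f)\ge0$ for all $\psi\in\Psi_{ij}$. Likewise, $v(\mathbb I_{x_I}f)=0$ exactly when all these numbers vanish. If $O=\{i\}$, every entry of $v(\mathbb I_{x_I}f)$ is a positive multiple of $P_i(u_if)$. Since $\mathcal M'$ is independent, so is $\mathcal D$. By (2), its marginals are the $\mathcal M_n$.

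In every $\varphi\in\Phi$, the linear coefficients sum to $6$ and the coefficient of $s_1s_2s_3$ is $-1/1000$. Thus $h:=-f_1f_2f_3-\epsilon(f_1+f_2+f_3)$ satisfies $P(h)=0$ and $P(\varphi h)=1/1000-6\epsilon$. So $h\in\mathcal D$ for small $\epsilon>0$. By Theorem 5, an independent maximal superset of $\mathcal D$ would also contain $-h$, contradicting coherence.

For $|N|>3$, adjoin the remaining marginals using Lemma 3(ii). The same gamble $h$ gives the contradiction. □

## 5. Bracketings of the Strong Product

**Definition 2.** A *bracketing* $\mathcal T$ of $N$ is a family of non-empty subsets of $N$ that contains $N$ and all singletons, and in which any two members are nested or disjoint. The *children* of a non-singleton $A\in\mathcal T$ are its maximal proper subsets in $\mathcal T$. Given coherent marginals $\mathcal D_n$, we recursively let $\mathcal D_A$ be the strong product of the sets attached to the children of $A$, each child being treated as one variable. We put $\mathcal D^{\mathcal T}:=\mathcal D_N$.

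The smallest bracketing gives $\boxtimes_n\mathcal D_n$. By F3, induction and multilinearity, $K(\mathcal D_A)$ is the closed convex hull of the products of elements of the $K(\mathcal D_n)$, $n\in A$. So every $\mathcal D^{\mathcal T}$ induces $\underline S$.

For $O\subseteq N$, the non-empty sets $A\cap O$ with $A\in\mathcal T$ form a bracketing $\mathcal T|O$ of $O$. We put $\mathcal D^{\mathcal T|\emptyset}:=\mathbb R_{>0}$.

### 5.1 Deleting Variables

**Lemma 8.** *Let the $\mathcal D_n$ be coherent, let $r\in N$, and let $\mathcal D^-:=\mathcal D^{\mathcal T|N\setminus\{r\}}$.*

(i) *If $g\in\mathcal D^-$, then $\mathbb I_{x_r}g\in\mathcal D^{\mathcal T}$ for all $x_r$.*

(ii) *If $h\in\mathcal D^{\mathcal T}$ and $Q\in K(\mathcal D_r)$, then $Qh\in\mathcal D^-\cup\{0\}$, where $Q$ acts on the $r$th argument.*

*Consequently, $\operatorname{marg}_O(\mathcal D^{\mathcal T})=\mathcal D^{\mathcal T|O}$ for all $O\subseteq N$.*

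*Proof.* We use induction over the members $A$ of $\mathcal T$ that contain $r$, writing $\mathcal D_A^-:=\mathcal D^{\mathcal T|A\setminus\{r\}}$. Both claims are clear for $A=\{r\}$. Otherwise, let $A_1\ni r,A_2,\dots,A_k$ be the children of $A$. Then $\mathcal D_A^-$ is the strong product of $\mathcal D_{A_1}^-,\mathcal D_{A_2},\dots,\mathcal D_{A_k}$. This also holds when $A_1=\{r\}$, since a factor $\mathbb R_{>0}$ has no effect and the strong product of one set is that set.

(i). Take maximal $\mathcal M_j\supseteq\mathcal D_{A_j}$. The maximal set $\mathcal M_1\rfloor x_r$ includes $\mathcal D_{A_1}^-$ by induction, so $g\in(\mathcal M_1\rfloor x_r)\otimes\mathcal M_2\otimes\dots\otimes\mathcal M_k$. Multiplication by $\mathbb I_{x_r}$ sends the generators of this set to generators of $\otimes_j\mathcal M_j$. Now intersect over all choices of the $\mathcal M_j$.

(ii). Take maximal $\mathcal M_1^-\supseteq\mathcal D_{A_1}^-$, $\mathcal M'\supseteq\mathcal D_{A_1}$, and $\mathcal M_j\supseteq\mathcal D_{A_j}$ for $j\ge2$. The set
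$$\mathcal M_1:=\{f:Qf\in\mathcal M_1^-\}\cup\{f\in\mathcal M':Qf=0\}$$
is coherent and maximal, and it includes $\mathcal D_{A_1}$ by induction. So $h\in\otimes_j\mathcal M_j$. The map $Q$ sends each generator of this set to a non-negative multiple of a generator of $\mathcal M_1^-\otimes\mathcal M_2\otimes\dots\otimes\mathcal M_k$. Again, intersect over all choices.

Summing (i) over $x_r$, and applying (ii) to gambles that do not depend on $X_r$, gives the last claim for $O=N\setminus\{r\}$. The general case follows by iteration. □

From now on the $\mathcal D_n$ are regular, and
$$B:=\{n\in N:\mathcal D_n\text{ contains a borderline gamble}\},\qquad R:=N\setminus B.$$

**Proposition 9.** *For regular marginals,*
$$\mathcal D^{\mathcal T}=\{h:\underline S(h)>0\}\cup\{h\neq0:h(\cdot,x_R)\in\mathcal D^{\mathcal T|B}\cup\{0\}\text{ for all }x_R\}.$$

*Proof.* The first set on the right is included in $\mathcal D^{\mathcal T}$ because $\mathcal D^{\mathcal T}$ induces $\underline S$. The second is included by Lemma 8(i).

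Conversely, let $h\in\mathcal D^{\mathcal T}$ with $\underline S(h)=0$. Choose $P_n\in K(\mathcal D_n)$ with $P_N(h)=0$, where $P_A:=\times_{n\in A}P_n$. Define $\mathcal E_A$ in the same way as $\mathcal D_A$, but with vacuous marginals for the indices in $R$. We claim that
$$\mathcal D_A\cap\ker P_A\subseteq\mathcal E_A\quad\text{for all }A\in\mathcal T.$$
For a singleton in $B$ this is trivial, and for a singleton in $R$ the left-hand side is empty.

Let $A$ have children $A_j$, and take maximal $\mathcal M_j\supseteq\mathcal E_{A_j}$. By induction, the maximal set $(P_{A_j};\mathcal M_j)$ includes $\mathcal D_{A_j}$. Any $f\in\mathcal D_A$ is therefore a sum of generators $\mathbb I_yg$ with $g\in(P_{A_j};\mathcal M_j)$. If $P_A(f)=0$, regularity forces $P_{A_j}(g)=0$ in every term, and so $g\in\mathcal M_j$. Thus $f\in\otimes_j\mathcal M_j$, which proves the claim.

Hence $h\in\mathcal E_N$. Point masses are non-negative on vacuous sets, so repeated use of Lemma 8(ii) gives $h(\cdot,x_R)\in\mathcal D^{\mathcal T|B}\cup\{0\}$. □

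### 5.2 Three Marginals with Borderline Gambles

**Proposition 10.** *Let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ be regular, and let each contain a borderline gamble.*

(i) *The four bracketings of $\{1,2,3\}$ give four different sets.*

(ii) *Each of these sets omits some gamble that belongs to all independent maximal sets including $\mathcal D_1\cup\mathcal D_2\cup\mathcal D_3$.*

*Proof.* We construct a functional that excludes gambles from two of the products, and then separate it from the states of a third.

*Step 1: the functional.* Choose $P_n\in K(\mathcal D_n)$ such that $C_n:=\mathcal D_n\cap\ker P_n$ is non-empty. Let $S_n:=\operatorname{span}C_n$, let $f_n$ be a unit of $C_n$, and let $\lambda_n$ be an extreme point of its set of states. Define $\Gamma$, $L$ and $e$ by (1). The product $P:=\times_nP_n$ vanishes on $L$.

Let $U_n$ be the pointed polyhedral cone of non-negative measures $m$ on $\mathcal X_n$ such that $m(c)=m(f_n)\lambda_n(c)$ for all $c\in S_n$. Extend $\lambda_n$ linearly to all gambles. By regularity, $P_n\pm\delta\lambda_n\in U_n$ for small $\delta$, so $m(f_n)$ takes both signs on $U_n$. We can therefore choose $\mu_n$ on an extreme ray of $U_n$ with
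$$\mu_1(f_1)=1,\qquad\mu_2(f_2)=\mu_3(f_3)=-1.$$
Take $\tau$ so large that $\rho:=\tau P_2\times P_3-\mu_2\times\mu_3$ is a non-negative measure, and put $W_0:=\mu_1\times\rho$. For $c\in S_n$ and $g$ not depending on $X_n$,
$$W_0(cg)=\begin{cases}\lambda_1(c)\,\rho(g)&\text{if }n=1,\\ \lambda_2(c)\,(\mu_1\times\mu_3)(g)&\text{if }n=2,\\ \lambda_3(c)\,(\mu_1\times\mu_2)(g)&\text{if }n=3.\end{cases}\tag{3}$$
Thus $W_0\ge0$ on $\Gamma$ and $W_0(f_1f_2f_3)=-1$. In particular, $W_0(e)>0$.

*Step 2: if $h\in L$ and $W_0(h)<0$, then $h$ lies in neither $\mathcal D_1\boxtimes(\mathcal D_2\boxtimes\mathcal D_3)$ nor $\boxtimes_n\mathcal D_n$.* Take maximal $\mathcal M'_n\supseteq\mathcal D_n$, and let
$$\mathcal M_1:=(P_1,\mu_1;\mathcal M_1'),\qquad\mathcal M_n:=(P_n,-\mu_n;\mathcal M_n')\ \text{ for }n=2,3.$$
In each case the second functional agrees with $\lambda_n$ on $C_n$, so $\mathcal M_n\supseteq\mathcal D_n$. Next, take a maximal $\mathcal M'\supseteq\mathcal M_2\otimes\mathcal M_3$, and let $\mathcal M_{23}:=(P_2\times P_3,\rho;\mathcal M')$.

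If $g\in\mathcal M_2$ and $P_2(g)=0$, then $\rho(\mathbb I_{x_3}g)=-\mu_2(g)\mu_3(\mathbb I_{x_3})\ge0$. The same holds with $2$ and $3$ exchanged. Hence $\mathcal M_{23}\supseteq\mathcal M_2\otimes\mathcal M_3$. By F1, $\mathcal M_1\otimes\mathcal M_{23}$ then includes both products under consideration.

Each generator $k$ of $\mathcal M_1\otimes\mathcal M_{23}$ satisfies either $P(k)>0$, or $P(k)=0$ and $W_0(k)\ge0$. Since $P(h)=0$ and $W_0(h)<0$, the gamble $h$ is not a sum of such generators.

By Theorem 5, the gamble $f_1f_2f_3+\epsilon e$ with $\epsilon$ small now proves (ii) for these two bracketings. The other two follow by permuting indices.

*Step 3: a sufficient condition for membership.* Let $\Sigma$ be the compact set of states $W$ of $\Gamma$ with
$$W(f_1f_3)\,W(f_2f_3)\ge0.\tag{4}$$
The set $(\mathcal D_1\boxtimes\mathcal D_2)\boxtimes\mathcal D_3$ is an intersection of maximal sets $\mathcal M\supseteq\mathcal N_{12}\otimes\mathcal N_3$, where $\mathcal N_{12}\supseteq\mathcal D_1\boxtimes\mathcal D_2$ and $\mathcal N_3\supseteq\mathcal D_3$ are maximal. Each such $\mathcal M$ includes $\Gamma$ and satisfies the hypothesis of Lemma 2 for $n=3$. Its state satisfies (4), because the left-hand side equals $b_3^2W(f_1)W(f_2)$. By Lemma 1, any $h\in L$ on which all elements of $\Sigma$ are positive belongs to $(\mathcal D_1\boxtimes\mathcal D_2)\boxtimes\mathcal D_3$.

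*Step 4: the state $W_0/W_0(e)$ is not in the convex hull of $\Sigma$.* Suppose it is. Since $W_0(f_1f_2f_3)<0$, some positive multiple $W$ of an element of $\Sigma$ satisfies
$$0\le W\le W_0\text{ on }\Gamma\qquad\text{and}\qquad b:=-W(f_1f_2f_3)>0.$$
For $y\in\mathcal X_{N\setminus\{n\}}$, Eq. (3) shows that $c\mapsto W(c\mathbb I_y)$ lies between zero and a multiple of $\lambda_n$ on $C_n$. As $\lambda_n$ is extreme, this functional is itself a multiple of $\lambda_n$. By linearity,
$$W(cg)=\lambda_n(c)W(f_ng)\quad\text{for all }c\in S_n\text{ and }g\in\mathcal G(\mathcal X_{N\setminus\{n\}}).\tag{5}$$

Define a measure $G$ on $\mathcal X_1\times\mathcal X_3$ by $G(g):=W(f_2g)$. By (3), $0\le G\le\mu_1\times\mu_3$. For fixed $x_1$, the measure $G(\mathbb I_{x_1}\,\cdot)$ belongs to $U_3$ by (5), and it is dominated by a multiple of $\mu_3$. By extremality it is a multiple of $\mu_3$. In the same way, each $G(\cdot\,\mathbb I_{x_3})$ is a multiple of $\mu_1$. So $G$ is a multiple of $\mu_1\times\mu_3$, and evaluation at $f_1f_3$ gives $G=b\,\mu_1\times\mu_3$.

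Exchanging $2$ and $3$ gives $W(f_3g)=b(\mu_1\times\mu_2)(g)$ for all gambles $g$ on $\mathcal X_1\times\mathcal X_2$. Therefore
$$W(f_2f_3)=-b\mu_1(1)<0<b\mu_2(1)=W(f_1f_3),$$
contradicting (4).

*Step 5: separation.* The convex hull of $\Sigma$ is compact. So there are $h_0\in L$ and a real $t$ with $W(h_0)>t>W_0(h_0)/W_0(e)$ for all $W\in\Sigma$. By Steps 2 and 3, $h_0-te$ belongs to $(\mathcal D_1\boxtimes\mathcal D_2)\boxtimes\mathcal D_3$, but to neither $\mathcal D_1\boxtimes(\mathcal D_2\boxtimes\mathcal D_3)$ nor $\boxtimes_n\mathcal D_n$. Permuting the indices proves (i). □

### 5.3 The Main Theorem

**Theorem 11 (Representation and associativity).** *Let $\mathcal D_n$, $n\in N$, be regular coherent sets, and let $B$ index those that contain a borderline gamble. Let $\mathcal T$ and $\mathcal T'$ be bracketings of $N$.*

(i) *The set $\mathcal D^{\mathcal T}$ is an intersection of independent maximal sets if and only if $|B|\le2$.*

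(ii) *We have $\mathcal D^{\mathcal T}=\mathcal D^{\mathcal T'}$ if and only if $\mathcal T|B=\mathcal T'|B$.*

*In particular, all bracketings give the same set if and only if $|B|\le2$.*

*Proof.* (i). Suppose $O\subseteq B$ has three elements. By Lemma 8 and Proposition 10(ii), some gamble on $\mathcal X_O$ lies outside $\mathcal D^{\mathcal T}$ but in all its independent maximal supersets.

Now let $|B|\le2$, and take a non-zero $h\notin\mathcal D^{\mathcal T}$. By Proposition 9, $P(h)\le0$ for some product $P$ of elements of the $K(\mathcal D_n)$. Also, some section $h(\cdot,x_R)$ is non-zero and lies outside $\mathcal D^{\mathcal T|B}$. There is an independent maximal $\mathcal M_B\supseteq\mathcal D^{\mathcal T|B}$ that excludes this section. This is clear for $|B|\le1$, and for $|B|=2$ it follows from the definition of $\boxtimes$ and F2.

For $r\in R$, let $\mathcal M_r$ be represented by the point evaluations on $\mathcal X_r$, starting with the one at $x_r$. Adjoin these sets to $\mathcal M_B$ using Lemma 3(ii). The result is an independent maximal set $\mathcal M'$. A gamble belongs to it exactly when its first non-zero section lies in $\mathcal M_B$, for an ordering of $\mathcal X_R$ that starts with $x_R$. The set $(P;\mathcal M')$ is independent and maximal, and it excludes $h$. It includes $\mathcal D^{\mathcal T}$ by Proposition 9.

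(ii). Sufficiency follows from Proposition 9. For necessity, suppose by symmetry that $A$ belongs to $\mathcal T|B$ but not to $\mathcal T'|B$. Let $A'$ be the smallest member of $\mathcal T'|B$ that includes $A$. Choose $i,j\in A$ in different children of $A'$, and $k\in A'\setminus A$. With $O:=\{i,j,k\}$, the pair $\{i,j\}$ belongs to $\mathcal T|O$ but not to $\mathcal T'|O$. By Lemma 8 and Proposition 10(i), the two products have different marginals on $O$. □

## 6. An Associative Product

We can recover both representation and associativity by applying sensitivity analysis to finitely many assessments at a time.

**Definition 3.** The *finitary product* $\odot_n\mathcal D_n$ consists of the gambles $h\ne0$ for which there are finite sets $\mathcal A_n\subseteq\mathcal D_n$ with
$$(\times_nQ_n)(h)\ge0\quad\text{for all }Q_n\in K(\mathcal A_n).$$
We call such a tuple $(\mathcal A_n)$ a *witness* for $h$.

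Apart from the origin, this is a directed union of injective tensor products of polyhedral cones (see van Dobben de Bruyn, 2020). The ultrafilter in the proof below produces a nonstandard product probability, of the kind used by Blume et al. (1991).

**Theorem 12 (Finitary product).** *Let the $\mathcal D_n$ be arbitrary coherent sets.*

(i) *The set $\odot_n\mathcal D_n$ is an independent product of the $\mathcal D_n$.*

(ii) *For every partition $N_1,\dots,N_k$ of $N$, we have $\odot_j(\odot_{n\in N_j}\mathcal D_n)=\odot_n\mathcal D_n$.*

(iii) *It is an intersection of independent maximal sets, and it equals $\bigcap\{\odot_n\mathcal M_n:\mathcal M_n\supseteq\mathcal D_n\text{ maximal}\}$.*

(iv) *It includes $\boxtimes_n\mathcal D_n$ and induces $\underline S$.*

*Proof.* Call $Q_n$ *interior* for a finite $\mathcal A_n\subseteq\mathcal D_n$ if it is regular and strictly positive on $\mathcal A_n$. Such previsions exist (DM, Lemma 2). They are dense in $K(\mathcal A_n)$ and are interior points of the cone it generates. If a multilinear form is non-negative on these cones and vanishes at an interior tuple, then varying one argument at a time shows that it vanishes identically. So if $(\mathcal A_n)$ is a witness for $h$, every interior product is strictly positive on $h$.

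(i). Non-zero non-negative gambles have the empty witness. Any two members have a common witness, and their sum is non-zero by the previous paragraph. This gives coherence. By density of the interior products, $f\in\mathcal G(\mathcal X_O)$ and $\mathbb I_{x_I}f$ have the same witnesses when $I\cap O=\emptyset$. This gives independence. By Farkas's lemma, a gamble on $\mathcal X_n$ with witness $(\mathcal A_m)$ is a non-negative combination of indicators and elements of $\mathcal A_n$, so it lies in $\mathcal D_n$. Conversely, every $f\in\mathcal D_n$ has a witness with $\mathcal A_n=\{f\}$.

(ii). A witness for the iterated product consists of finitely many gambles, and the union of their own witnesses is a witness for $\odot_n\mathcal D_n$. Conversely, let $(\mathcal A_n)$ be a witness for $h$. The convex hull of the products $\times_{n\in N_j}Q_n$ with $Q_n\in K(\mathcal A_n)$ is a polytope. It therefore equals $K(\mathcal B_j)$ for a finite set $\mathcal B_j$ of non-zero gambles, and $\mathcal B_j\subseteq\odot_{n\in N_j}\mathcal D_n$. By multilinearity, $(\mathcal B_j)$ is a witness for $h$ in the iterated product.

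(iii). Let $h\ne0$ lie outside $\odot_n\mathcal D_n$. For each tuple $\alpha=(\mathcal A_n)$ of finite subsets, choose an interior product $Q^\alpha$ with $Q^\alpha(h)<0$. Order the tuples by inclusion, and take an ultrafilter containing all sets $\{\alpha':\alpha'\supseteq\alpha\}$. Fix an independent maximal set $\mathcal M'$. Let $\mathcal M$ consist of the gambles $k$ such that either $Q^\alpha(k)>0$ for almost all $\alpha$, or $Q^\alpha(k)=0$ for almost all $\alpha$ and $k\in\mathcal M'$.

This set is coherent and maximal, and it is independent by the argument for Lemma 3(i). It excludes $h$, and it includes $\odot_n\mathcal D_n$ by the first paragraph. This proves the first claim.

The marginals $\mathcal M_n\supseteq\mathcal D_n$ of $\mathcal M$ are maximal. Almost all $Q^\alpha$ are non-negative on any given finite subsets of them, while $Q^\alpha(h)<0$. Hence $h\notin\odot_n\mathcal M_n$. Since $\odot$ is monotone, the second claim follows.

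(iv). By (i) and F1, $\odot_n\mathcal M_n\supseteq\otimes_n\mathcal M_n$, so (iii) gives the inclusion. By F3, the induced lower prevision is then at least $\underline S$. It is at most $\underline S$ because $K(\mathcal D_n)\subseteq K(\mathcal A_n)$ for every witness. □

The finitary product makes stronger commitments even for two variables. It contains $f_1f_2$ whenever $f_1\in\mathcal D_1$ and $f_2\in\mathcal D_2$. For the marginals and gambles of Section 3.3, the disjunction $U$ gives $P(\varphi_Uf_1f_2)=-1$, so Theorem 6(i) excludes $f_1f_2$ from the strong product.

## 7. Conclusions

For regular marginals, the strong product is an intersection of independent maximal sets under exactly the condition that makes all its bracketings agree: at most two marginals contain borderline gambles. The failures in the remaining cases involve no zero probabilities, and they leave the induced lower prevision unchanged. The finitary product has both properties for all coherent marginals on finite spaces.

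Two problems remain open. We have not classified the bracketings for marginals that are not regular. And Theorem 6 does not decide membership when all its weak inequalities hold and some are equalities.

## Appendix A. An Example with Three Coins

Let $\mathcal X_n=\{-1,1\}$ for $n=1,2,3$, and write $x_n$ for the coordinate gambles. Give each variable the maximal set
$$\mathcal M_n:=\{f:f(1)+f(-1)>0\ \text{ or }\ f(1)=-f(-1)>0\},$$
which is the fair coin of DM (Appendix A.1) with its outcomes relabelled. We show that
$$h:=x_1+x_2+2x_3+7x_1x_2x_3$$
belongs to $(\mathcal M_1\boxtimes\mathcal M_2)\boxtimes\mathcal M_3$ but not to $\mathcal M_1\boxtimes(\mathcal M_2\boxtimes\mathcal M_3)$.

In the proof of Proposition 10, take $f_n=x_n$ and $\tau=4$. Let $\mu_1$ be the unit mass at $1$, and let $\mu_2,\mu_3$ be unit masses at $-1$. Then
$$W_0(h)=h(1,1,1)+h(1,1,-1)+h(1,-1,1)=11-7-5=-1,$$
so Step 2 gives the second claim.

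For the first, let $W$ be the state of any maximal set considered in Step 3. Put $a_n:=W(x_n)$, $c:=W(x_1x_2)$ and $t:=-b_3c$. Then $W(h)=a_1+a_2+2a_3-7t$, which is positive if $t\le0$.

Suppose $t>0$. Applying $W$ to the gambles $x_i(1\pm x_j)$ gives $|c|\le\min\{a_1,a_2\}$ and $|b_3|\le1$, so $a_1,a_2\ge t$. Applying it to $x_3(1+\sigma x_1)(1+\sigma x_2)$ for $\sigma=\pm1$ gives
$$a_3\ge|b_3|(a_1+a_2)+t\ge3t.$$
Hence $W(h)\ge t>0$, and the first claim follows from Lemma 1.
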